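# Dimension-Free and Gap-Free Updates of Bi-Trace and Tri-Trace Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

The bi-trace and tri-trace quasi-norms measure the cost of building a matrix from zero factors. We ask what it costs to change the product of an optimal factorization by a matrix $Z$, without widening the factors. For any number $k$ of factors, we construct increments whose $j$-th singular values are at most $12\,\sigma_j(Z)^{1/k}$ for every $j$. When the factors are narrow, one increment is a sum of two such matrices. No dimension, spectral gap or condition number enters. Consequently, an update costs at most $1+O(\log k/k)$ times as much as building $Z$ from zero. For two factors, we prove a sharp Powers–Størmer inequality for arbitrary rectangular matrices, and we determine the cost of every update up to an absolute constant. We also obtain gap-free error bounds on recovered factors.

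## 1 Introduction

Low-rank models in matrix completion, robust principal component analysis and linear networks are usually stored as products of factors. Penalizing the squared Frobenius norms of two factors gives the trace norm of their product [2]. Shang, Liu and Cheng [1] showed that penalizing the trace norms of two or three factors gives the Schatten-$1/2$ or Schatten-$1/3$ quasi-norm. The same holds for any number of factors [3].

In their recovery analysis [1, Theorem 6], a change of an optimally factorized matrix $UV^T$ is written as

$$Z=UW_2^T+W_1V^T+W_1W_2^T, \tag{1}$$

and a condition is placed on the singular values of $W_1$ and $W_2$. These singular values are not determined by $Z$. If $U=V=0$, they can be taken equal to $\sigma_j(Z)^{1/2}$. The same is true if the factors have enough unused columns, since a factorization of $Z$ can be placed there. This suggests a question: *when no columns are free, can an optimal factorization still absorb $Z$ about as cheaply as the zero factorization does?*

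Earlier results give partial information. The perturbation bound of [4] requires equal ranks and deteriorates with the smallest nonzero singular value. The gap-free inequalities of [5, 6] and [7, Lemma 6] concern positive semidefinite matrices. Operator Hölder estimates [8, 9] apply to factors made from fractional powers of a general matrix. They give Schatten-norm bounds at full width, with constants that depend on the exponents. However, such factors can undergo a high-rank change when $Z$ has rank one, so this approach cannot bound each singular value by the corresponding one of $Z$.

The points at which matrix multiplication is open are characterized in [10, 11], and local Łojasiewicz exponents of factorization problems are computed in [12, 13]. Low-rank increments for deep products are constructed in [14]. They have smaller ranks than ours, but they require nonsingular factors and are obtained by inverting them.

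In this paper we answer the question affirmatively. We first treat two factors, for which we prove a sharp majorization and a two-sided estimate of the update cost. We then prove our main result, Theorem 3, which bounds every singular value of every increment for any number of factors. Next we describe the algorithm behind it. Finally, we give consequences for recovery.

## 2 Notations and Background

All matrices are real. Singular values are listed in decreasing order and padded with zeros. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the spectral, Frobenius and trace norms, and set

$$\|X\|_{S_p}^p=\sum_j\sigma_j(X)^p,\qquad |X|=(X^TX)^{1/2}.$$

A *frame* is a matrix with orthonormal columns.

Fix $k\ge2$ and a width $d\le\min(m,n)$. A factorization of $X\in\mathbb R^{m\times n}$ is a product $X=U_k\cdots U_1$ whose inner dimensions all equal $d$. If $\operatorname{rank}X\le d$, then by [1, 3],

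$$\min_{X=U_k\cdots U_1}\ \frac1k\sum_{i=1}^k\|U_i\|_{\rm tr}=\|X\|_{S_{1/k}}^{1/k}. \tag{2}$$

The cases $k=2$ and $k=3$ are the bi-trace and tri-trace formulas. We call a minimizer in (2) an *optimal factorization*. Such factorizations have the following standard form.

**Lemma 1.** *Every local minimizer in (2) satisfies $U_{i+1}^TU_{i+1}=U_iU_i^T$ for all $i<k$. Any factorization satisfying these equations is optimal. After orthogonal changes of the inner coordinates, it equals*

$$(LP,\ P,\ \dots,\ P,\ PR^T), \tag{3}$$

*where $L\in\mathbb R^{m\times d}$ and $R\in\mathbb R^{n\times d}$ are frames and $P\succeq0$ is diagonal.*

## 3 Updating Schatten Quasi-Norm Factorizations

Throughout, $X$ and $Y$ have rank at most $d$, and $Z=Y-X$. An optimal factorization of $X$ is given.

**Definition 1.** An *update* is a tuple $(\Delta_k,\dots,\Delta_1)$ with $(U_k+\Delta_k)\cdots(U_1+\Delta_1)=Y$. The *update cost* is

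$$c_k(X;Z)=\min_{\text{updates}}\ \frac1k\sum_{i=1}^k\|\Delta_i\|_{\rm tr}.$$

By Lemma 1, the cost does not depend on which optimal factorization is given. By (2), $c_k(0;Z)=\|Z\|_{S_{1/k}}^{1/k}$.

### 3.1 Bi-Trace Updates

For $k=2$ we write $X=UV^T$, so an update is a solution $(W_1,W_2)$ of (1).

**Theorem 1.** *There is an update such that*

$$\sum_{j=1}^h\sigma_j^2(W_1\oplus W_2)\le2\sum_{j=1}^h\sigma_j(Z)\qquad\text{for all }h\ge1. \tag{4}$$

*It can be chosen to have either one of the following properties.*

1. *The new factorization $(U+W_1,V+W_2)$ is optimal.*
2. *Both $W_1$ and $W_2$ have rank at most $\operatorname{rank}Z$.*

The proof is given in the Supplementary Materials. The extreme cases of (4) are

$$\max\left(\|W_1\|_2^2,\|W_2\|_2^2\right)\le2\|Z\|_2,\qquad \frac{\|W_1\|_F^2+\|W_2\|_F^2}{2}\le\|Z\|_{\rm tr}. \tag{5}$$

Both constants are best possible in part 1. For the first, take the scalars $X=1$ and $Y=-1$. For the second, take $X=0$. The second inequality is a Powers–Størmer inequality [5] that needs neither positivity nor symmetry.

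**Property 1.** *If the nonzero singular values of $Z$ are all equal, then $c_2(X;Z)\le\|Z\|_{S_{1/2}}^{1/2}$.*

*Proof.* Let $s=\operatorname{rank}Z$. Part 2 of Theorem 1, (5) and Cauchy–Schwarz give $c_2(X;Z)\le(s\|Z\|_{\rm tr})^{1/2}$, which is the stated bound. ∎

An update can be much cheaper than this when $U$ and $V$ are large in the relevant directions. To measure the saving, replace the quadratic term in (1) by an independent variable:

$$g(X;Z)=\min_{Z=UB^T+AV^T+E}\left\{\frac{\|A\|_{\rm tr}+\|B\|_{\rm tr}}2+\|E\|_{S_{1/2}}^{1/2}\right\}.$$

The constraint is now linear, and the rank of $E$ is unrestricted.

**Theorem 2.** *We have*

$$\tfrac12\,g(X;Z)\le c_2(X;Z)\le12\,g(X;Z).$$

*If $\operatorname{rank}[X\ \ Y]\le d$, then also $c_2(X;Z)\le1.14\,\|Z\|_{S_{1/2}}^{1/2}$.*

Appending zero columns to $U$ and $V$ leaves $g$ unchanged. Hence, once the width can represent both $X$ and $Y$, further widening lowers the update cost by a factor of at most $24$.

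### 3.2 Tri-Trace and Deeper Updates

**Theorem 3.** *For every $k\ge2$, there are an update and a matrix $\Delta_0\in\mathbb R^{m\times d}$ such that, for all $j$,*

$$
\begin{aligned}
\sigma_j(\Delta_i)&\le12^{1/i}\,\sigma_j(Z)^{1/k}\qquad(1\le i<k),\\
\sigma_j(\Delta_k-\Delta_0)&\le12^{1/k}\,\sigma_j(Z)^{1/k},\\
\sigma_j(\Delta_0)&\le\sqrt2\,\sigma_j(Z)^{1/k}.
\end{aligned}
$$

*If $\operatorname{rank}[X\ \ Y]\le d$, one can take $\Delta_0=0$.*

The matrix $\Delta_0$ moves the column space of $X$ towards that of $Y$. If $d=\min(m,n)$, it is not needed, after transposing if necessary. In that case

$$\sigma_j(\Delta_i)\le12\,\sigma_j(Z)^{1/k}\qquad\text{for all }i,j,$$

and in particular every increment has rank at most $\operatorname{rank}Z$.

**Property 2.** *For all $k$, $d$, $X$ and $Y$,*

$$c_k(X;Z)\le\min\left\{9,\ 1+\frac{13+11\ln k}{k}\right\}\|Z\|_{S_{1/k}}^{1/k}.$$

*Moreover, the update of Theorem 3 satisfies*

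$$\sum_{i=1}^k\|\Delta_i\|_F^2\le\big(k+O(\log k)\big)\,\|Z\|_{S_{2/k}}^{2/k}.$$

*Proof.* Summing the bounds of Theorem 3 gives the constant $(\sqrt2+\sum_{i\le k}12^{1/i})/k$. It decreases with $k$ and is below $9$ at $k=2$. By convexity, $12^{1/i}\le1+11/i$, which gives the other trace-norm bound. For the Frobenius bound, use $144^{1/i}\le1+143/i$ for $i<k$ and the triangle inequality for $\Delta_k$. ∎

The case $X=0$ shows that the trace-norm constant is at least $1$. Thus the zero factorization is asymptotically the most expensive starting point, uniformly over all dimensions and spectra.

### 3.3 The Role of Optimality

**The initial factorization cannot be arbitrary.** This reflects the non-openness studied in [10]. Take $U=\operatorname{diag}(1,0)$, $V=\operatorname{diag}(0,1)$ and $Z=\varepsilon e_2e_1^T$ with $\varepsilon>0$. If $U'V'^T=Z$, one of the two factors has rank one. Then the first row of $U'$ or the second row of $V'$ vanishes. Some increment therefore has norm at least $1$, however small $\varepsilon$ is.

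**The final factorization in Theorem 3 cannot be required to be optimal.** Let $D\in\mathbb R^{d\times d}$ be diagonal with distinct positive entries. Take $k=2$, $X=[D\ \ 0]$ and $Y=[D\ \ \mathbf 1]$, so that $Z$ has rank one. Optimal factors satisfy

$$UU^T=D,\qquad U'U'^T=B:=(D^2+\mathbf 1\mathbf 1^T)^{1/2}.$$

The symmetric matrix $G=B-D$ obeys $BG+GD=\mathbf 1\mathbf 1^T$. If $Gx=0$, this identity gives first $\mathbf 1^Tx=0$ and then $GDx=0$. So $\ker G$ is $D$-invariant and orthogonal to $\mathbf 1$, and hence is zero. Since $G=U'W_1^T+W_1U^T$, we get $\operatorname{rank}W_1\ge d/2$.

## 4 Updating Algorithm

Theorem 3 is proved by splitting off one factor at a time. Given an integer $\ell\ge2$, a $d\times d$ matrix $P\succeq0$, a frame $R\in\mathbb R^{n\times d}$ and any $Z\in\mathbb R^{d\times n}$, we seek $W$ and $E$ with

$$(P+W)(P^{\ell-1}R^T+E)=P^\ell R^T+Z. \tag{6}$$

The second factor has the same form as the right-hand side, with $\ell-1$ in place of $\ell$.

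### 4.1 Splitting Off One Factor

Write the singular value decomposition as $Z=\sum_jt_j^\ell a_jb_j^T$, where $t_j=\sigma_j(Z)^{1/\ell}$. Define

$$\mathcal H_t=\operatorname{span}\{a_j:t_j>t\},\qquad P_t=\max(P,t),$$

with the maximum applied to each eigenvalue. We pass through the scales $t$ in increasing order. At scale $t$, we enlarge the left factor so that it stretches the preimage of $\mathcal H_t$ by at least $t$.

> **Algorithm 1** (for $P\succ0$)
>
> **Initialize:** $M=P$. Let $0=\tau_0<\dots<\tau_p$ be the distinct values among $0,t_1,t_2,\dots$
>
> **For** $\nu=0,\dots,p-1$:
> 1. Choose a frame $Q$ spanning $M^{-1}\mathcal H_{\tau_\nu}$.
> 2. Compute the polar decomposition $MQ=JS$, with $J$ a frame and $S\succ0$.
> 3. Replace $M$ by $M+JQ^T(P_{\tau_{\nu+1}}-P_{\tau_\nu})$.
>
> **Output:** $W=M-P$ and $E=M^{-1}(P^\ell R^T+Z)-P^{\ell-1}R^T$.

### 4.2 Analysis

**Lemma 2.** *For every $P\succeq0$, equation (6) has a solution with*

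$$\sigma_j(W)\le\sigma_j(Z)^{1/\ell},\qquad\sigma_j(E)\le12^{1/\ell}\,\sigma_j(Z)^{1-1/\ell}\qquad\text{for all }j.$$

*If $P\succ0$, Algorithm 1 is well defined and returns such a solution.*

The proof is given in the Supplementary Materials. The loss $12^{1/\ell}$ is small enough that it does not accumulate with the number of factors.

## 5 Recovery Guarantees

### 5.1 Null Space Property

Let $\mathcal A$ be a linear measurement operator, and let $X_0=UV^T$ be optimally factorized, with rank $r\ge1$. The condition of [1, Theorem 6] requires

$$\sum_{j\le r}\big(\sigma_j(W_1)+\sigma_j(W_2)\big)<\sum_{j>r}\big(\sigma_j(W_1)+\sigma_j(W_2)\big) \tag{7}$$

for *every* solution of (1) with $Z\in\ker\mathcal A\setminus\{0\}$. The following observation shows why it matters to select the increments.

**Property 3.** *This condition holds exactly when $X_0$ is the only matrix of rank at most $d$ with the measurements $\mathcal A(X_0)$.*

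*Proof.* If there is no other such matrix, the condition is vacuous. Otherwise, factorize one as $U'V'^T$ with $U'q\ne0$ for some unit vector $q$. Multiply $U'$ on the right by $I+\lambda qq^T$, and $V'$ by its inverse. As $\lambda\to\infty$, the value $\sigma_1(W_1)$ diverges and all other terms in (7) stay bounded. ∎

The condition is therefore sufficient for recovery but, contrary to the statement in [1], not necessary. For example, with $d=2$, bi-trace minimization uniquely recovers $\operatorname{diag}(1,0)$ when only its last entry is missing.

### 5.2 Error Bounds on the Factors

Consider the regularized problem with objective

$$F(U,V)=\tfrac12\left(\|U\|_{\rm tr}+\|V\|_{\rm tr}\right)+f(UV^T).$$

**Property 4.** *Let $f$ be differentiable, let $(\hat U,\hat V)$ be a critical point of $F$, and put $\hat X=\hat U\hat V^T$. Every $X_0$ of rank at most $d$ has an optimal factorization $(U_\star,V_\star)$ with*

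$$
\begin{aligned}
\max\big(\|\hat U-U_\star\|_2^2,\ \|\hat V-V_\star\|_2^2\big)&\le2\|\hat X-X_0\|_2,\\
\|\hat U-U_\star\|_F^2+\|\hat V-V_\star\|_F^2&\le2\|\hat X-X_0\|_{\rm tr}.
\end{aligned}
$$

*Proof.* Every trace-norm subgradient $G$ at $U$ satisfies $U^TG=|U|$. The two criticality conditions therefore give $|\hat U|=-2\hat U^T\nabla f(\hat X)\hat V=|\hat V|$. Apply Lemma 1 and part 1 of Theorem 1. ∎

Thus an error bound on the product yields one on the factors, even when the estimated rank is wrong.

### 5.3 Local Minimizers

A correspondence between local minimizers in factor space and in matrix space is known for linear networks with weight decay [15]. For $F$ we obtain an explicit radius, at every width and for any function $f$.

**Property 5.** *Suppose $(U,V)$ minimizes $F$ among the pairs whose factors lie within spectral distance $\rho>0$ of $U$ and $V$. Then $X=UV^T$ minimizes $\|Y\|_{S_{1/2}}^{1/2}+f(Y)$ subject to $\operatorname{rank}Y\le d$ and $\|Y-X\|_2\le\rho^2/2$.*

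*Proof.* By Lemma 1, $(U,V)$ is optimal. By (5), each such $Y$ has an optimal factorization within distance $\rho$. Compare the two values of $F$. ∎

## 6 Conclusions

We showed that an optimal factorization can absorb a change $Z$ at fixed width, with increments bounded singular value by singular value in terms of $\sigma_j(Z)^{1/k}$. The resulting trace-norm constant tends to its best possible value $1$ as $k$ grows. For two factors, we also proved a sharp majorization and a two-sided cost estimate.

Two refinements remain open. We do not know whether the trace-norm constant is exactly $1$ for each $k$. We also do not know whether the additional summand $\Delta_0$ can always be removed.

---

# Supplementary Materials

## 7 More Notations

We write $\|A\|_{(h)}=\sum_{j\le h}\sigma_j(A)$ and $\operatorname{sym}A=(A+A^T)/2$. The symbol $\circ$ denotes the entrywise product. A *contraction* is a matrix of spectral norm at most $1$.

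We use three standard facts from [16]:

- The square root is operator monotone.
- Deleting the off-diagonal blocks of a matrix does not increase $\|\cdot\|_{(h)}$.
- If $\operatorname{rank}B<j$, then $\sigma_j(A+B)\le\|A\|_2$.

We also use two published theorems.

- **Parrott's theorem [17].** If $\begin{bmatrix}K_{11}\\K_{21}\end{bmatrix}$ and $[K_{11}\ \ K_{12}]$ are contractions, then some $K_{22}$ makes the block matrix $(K_{ij})$ a contraction.
- **The Schur multiplier bound [18].** If $\Gamma\succeq0$ has diagonal entries at most $1$, then $\|\Gamma\circ A\|_{(h)}\le\|A\|_{(h)}$ for all $A$ and $h$.

## 8 Proof of Lemma 1

For symmetric $G$, replace $(U_{i+1},U_i)$ by $(U_{i+1}e^{-tG},e^{tG}U_i)$. This preserves the product and both ranks. The sum of the trace norms is differentiable along this path, and its derivative at $t=0$ is

$$\operatorname{Tr}\big(G(|U_i^T|-|U_{i+1}|)\big).$$

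At a local minimizer this vanishes for all $G$, which gives the stated equations.

Given these equations, take a singular value decomposition $U_k=LPO_{k-1}^T$. Then $U_{k-1}U_{k-1}^T=O_{k-1}P^2O_{k-1}^T$. By polar decomposition, $U_{k-1}=O_{k-1}PO_{k-2}^T$ for a frame $O_{k-2}$. Continuing in this way gives (3), with $R=O_0$. The penalty of (3) is $\operatorname{Tr}P=\sum_j\sigma_j(X)^{1/k}$, so it is optimal. ∎

Orthogonal changes of inner coordinates preserve the singular values of all increments. We therefore assume the form (3) from now on.

## 9 Proof of Theorem 1

**Part 1.** Take any optimal factorization $(U',V')$ of $Y$. Multiply both factors on the right by one orthogonal matrix so that

$$\Lambda=U^TU'+V^TV'$$

is symmetric and positive semidefinite. This is the usual Procrustes alignment. Put

$$W_1=U'-U,\quad W_2=V'-V,\quad\bar U=U+U',\quad\bar V=V+V'.$$

Since $U^TU=V^TV$ and $U'^TU'=V'^TV'$, expansion gives

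$$\bar U^TW_1-W_2^T\bar V=\Lambda-\Lambda^T=0, \tag{8}$$

$$\bar V^T\bar V-W_1^TW_1=\bar U^T\bar U-W_2^TW_2=2\Lambda\succeq0. \tag{9}$$

By (9), the maps $\bar Vx\mapsto W_1x$ and $\bar Uy\mapsto W_2y$ are well-defined contractions on $\operatorname{col}\bar V$ and $\operatorname{col}\bar U$. They prescribe one block column and one block row of an $m\times n$ matrix. By (8), the prescriptions agree on their common block. Parrott's theorem gives a contraction $K$ with

$$W_1=K\bar V,\qquad W_2=K^T\bar U.$$

It follows that

$$2Z=W_1\bar V^T+\bar UW_2^T=K\bar V\bar V^T+\bar U\bar U^TK. \tag{10}$$

If $K=0$, there is nothing to prove. Otherwise, let $K=ADB^T$ be its compact singular value decomposition, with $D=\operatorname{diag}(\kappa_i)$ and $0<\kappa_i\le1$. Define

$$G=A^T\bar U\bar U^TA+B^T\bar V\bar V^TB,\qquad T=\operatorname{sym}(A^TZB).$$

Multiplying (10) by $A^T$ and $B$, and adding the transpose, gives $DG+GD=4T$. Hence the matrix $\Phi=[A^TW_1\ \ B^TW_2]$ satisfies

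$$\Phi\Phi^T=DGD=2\,\Gamma\circ T,\qquad\Gamma_{ij}=\frac{2\kappa_i\kappa_j}{\kappa_i+\kappa_j}=2\int_0^\infty\kappa_ie^{-\kappa_it}\,\kappa_je^{-\kappa_jt}\,dt.$$

The integral shows that $\Gamma\succeq0$, and $\Gamma_{ii}=\kappa_i\le1$.

The columns of $W_1$ and $W_2$ lie in $\operatorname{col}A$ and $\operatorname{col}B$, respectively. So the diagonal blocks of $\Phi^T\Phi$ are $W_1^TW_1$ and $W_2^TW_2$. Therefore

$$\|W_1^TW_1\oplus W_2^TW_2\|_{(h)}\le\|\Phi\Phi^T\|_{(h)}\le2\|T\|_{(h)}\le2\|Z\|_{(h)},$$

which is (4).

**Part 2.** Let $s=\operatorname{rank}Z\ge1$. We freeze all but at most $s$ inner directions, by a variant of Wedderburn rank reduction.

Let $\mathcal R=\operatorname{row}X+\operatorname{row}Y$, $h=\dim\mathcal R$ and $d'=\min(h,d)$. Choose a subspace $\mathcal R'$ of dimension $d'$ with $\operatorname{row}Y\subseteq\mathcal R'\subseteq\mathcal R$.

Since $\operatorname{col}V=\operatorname{row}X$, the space $V^T\ker Z$ has dimension $(n-s)-(n-h)=h-s$. The space $\{q:Vq\in\mathcal R'\}$ has codimension at most $h-d'$. Their intersection $\mathcal S$ thus satisfies

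$$s':=d'-\dim\mathcal S\le s.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal S$, and put $Y'=Y-U\Pi V^T$. The rows of $Y'$ lie in $\mathcal R'$.

For $q\in\mathcal S$, choose $y\in\ker Z$ with $V^Ty=q$. Then $Y'y=Xy-Uq=0$, whereas $\langle Vq,y\rangle=\|q\|_2^2$. So $Vq\in\operatorname{row}Y'$ forces $q=0$. Hence $V\mathcal S$ is a subspace of $\mathcal R'$ of dimension $\dim\mathcal S$ that meets $\operatorname{row}Y'$ only at zero. This proves $\operatorname{rank}Y'\le s'$.

We have $\mathcal S\subseteq\operatorname{col}P$ and $\operatorname{rank}P\le d'$. So there is a frame $Q\in\mathbb R^{d\times s'}$, orthogonal to $\mathcal S$, with $\operatorname{col}P\subseteq\mathcal S+\operatorname{col}Q$. Then

$$X=U\Pi V^T+(UQ)(VQ)^T,\qquad Y'-(UQ)(VQ)^T=Z.$$

The pair $(UQ,VQ)$ is optimal by Lemma 1. Part 1 at width $s'$, with target $Y'$, gives increments $W_1',W_2'$ satisfying (4). The matrices $W_i=W_i'Q^T$ solve (1), satisfy (4), and have rank at most $s$. ∎

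## 10 Proof of Theorem 2

The next lemma reduces both remaining theorems to matrices with $d$ rows. It aligns two frames as in the direct rotation of [19].

**Lemma 3.** *There are a frame $L'\in\mathbb R^{m\times d}$ and a matrix $N\in\mathbb R^{m\times d}$ such that*

$$N^TL=I,\qquad\|N\|_2\le\sqrt2,\qquad Y=L'(P^kR^T+N^TZ).$$

*With $T=(I-L'L'^T)L$, they satisfy*

$$\sigma_j\big((L'-L)P\big)\le\sqrt2\,\sigma_j(TP)\le\sqrt2\,\sigma_j(Z)^{1/k}\qquad\text{for all }j.$$

*If $\operatorname{rank}[X\ \ Y]\le d$, we can arrange that $L'=N=L$.*

*Proof.* Choose a frame $L'$ whose span contains $\operatorname{col}Y$, and rotate it so that $C=L^TL'\succeq0$. Set

$$N=(L+L')(I+C)^{-1}.$$

Then $N^TL=N^TL'=I$ and $N^TN=2(I+C)^{-1}\preceq2I$. Hence $N^TZ=L'^TY-P^kR^T$, which gives the formula for $Y$.

The first singular value bound follows from

$$(L'-L)^T(L'-L)=2(I-C)\preceq2(I-C^2)=2T^TT.$$

Next, $TP^kR^T=-(I-L'L'^T)Z$, so $\sigma_j(TP^k)\le\sigma_j(Z)$. For a unit vector $x$ we have $\|T^Tx\|_2\le1$, and Hölder's inequality gives

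$$\|PT^Tx\|_2\le\|P^kT^Tx\|_2^{1/k}.$$

By the min–max principle, $\sigma_j(TP)\le\sigma_j(TP^k)^{1/k}$. This proves the second bound.

Finally, the columns of $L$ corresponding to zero entries of $P$ can be chosen freely. If $\operatorname{rank}[X\ \ Y]\le d$, choose them so that $\operatorname{col}Y\subseteq\operatorname{col}L$, and take $L'=L$. ∎

**Lower bound.** Given an update, take $A=W_1$, $B=W_2$ and $E=W_1W_2^T$. By (2), $\|E\|_{S_{1/2}}^{1/2}\le(\|W_1\|_{\rm tr}+\|W_2\|_{\rm tr})/2$. Hence $g\le2c_2$.

**Upper bound.** Let $Z=UB^T+AV^T+E$, with $U=LP$ and $V=RP$. Put

$$a=\|A\|_{\rm tr},\qquad b=\|B\|_{\rm tr},\qquad e=\|E\|_{S_{1/2}}^{1/2}.$$

Using the singular value decomposition, write $E=E_1E_2^T$ with $\|E_1\|_{\rm tr}=\|E_2\|_{\rm tr}=e$.

*Step 1: the change of column space.* Let $\Pi'=I-L'L'^T$ and $\Psi=\Pi'U=TP$. Multiplying $\Pi'(X+Z)=0$ on the right by $RT^T$ gives

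$$\Psi\Psi^T+\Psi(TR^TB)^T+\Pi'A\Psi^T+(\Pi'E_1)(TR^TE_2)^T=0.$$

Set $G=(\Pi'A+TR^TB)/2$ and $D=(\Pi'E_1-TR^TE_2)/2$. Taking symmetric parts yields

$$(\Psi+G)(\Psi+G)^T=GG^T-\operatorname{sym}\big((\Pi'E_1)(TR^TE_2)^T\big)\preceq GG^T+DD^T.$$

Therefore $\|\Psi+G\|_{\rm tr}\le\|[G\ \ D]\|_{\rm tr}\le\|G\|_{\rm tr}+e$. Since $2\|G\|_{\rm tr}\le a+b$, Lemma 3 gives

$$\|(L'-L)P\|_{\rm tr}\le\sqrt2\,\|\Psi\|_{\rm tr}\le\sqrt2\,(a+b+e). \tag{11}$$

*Step 2: the problem with $d$ rows.* Put $\tilde A=N^TA$ and $\tilde E_1=N^TE_1$, so that

$$\tilde Z:=N^TZ=PB^T+\tilde AV^T+\tilde E_1E_2^T.$$

For $\varepsilon>0$, define $H=(4\tilde A\tilde A^T+\tilde E_1\tilde E_1^T+\varepsilon^2I)^{1/2}$. Then

$$\|H^{-1}\tilde A\|_2\le\tfrac12,\qquad\|H^{-1}\tilde E_1\|_2\le1,\qquad\operatorname{Tr}H\le2\sqrt2\,a+\sqrt2\,e+d\varepsilon.$$

Take a polar decomposition $H^{-1}P=SQ$, with $S\succeq0$ and $Q$ orthogonal. Since $P$ is symmetric, $QP=SH$. Set $\tilde W=HQ+\tilde A$. Then

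$$P+\tilde W=H(I+S)K,\qquad K=Q+(I+S)^{-1}H^{-1}\tilde A,$$

and $\|K^{-1}\|_2\le2$. Define

$$
\begin{aligned}
W_2^T&=(P+\tilde W)^{-1}(\tilde Z-\tilde WV^T)\\
&=K^{-1}(I+S)^{-1}\big(SQB^T+H^{-1}\tilde E_1E_2^T-SHR^T\big).
\end{aligned} \tag{12}
$$

By construction, $(P+\tilde W)(V+W_2)^T=P^2R^T+\tilde Z$. Thus $W_1=L'\tilde W+(L'-L)P$ and $W_2$ form an update.

Both $(I+S)^{-1}$ and $(I+S)^{-1}S$ are contractions, so

$$\|\tilde W\|_{\rm tr}\le\operatorname{Tr}H+\sqrt2\,a,\qquad\|W_2\|_{\rm tr}\le2(b+e+\operatorname{Tr}H).$$

Adding (11) and letting $\varepsilon\to0$, we obtain

$$2c_2(X;Z)\le8\sqrt2\,a+(2+\sqrt2)b+(2+4\sqrt2)e\le12(a+b+2e).$$

Minimizing over the decomposition gives $c_2\le12g$.

**The constant 1.14.** Here $L'=N=L$, so $\tilde Z=\sum_j\sigma_ja_jb_j^T$ has the same singular values as $Z$. We may assume that $\tilde Z$ has rank $d$. The general case follows by a limit, because the increments below stay bounded.

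Repeat Step 2 with $A=B=0$, $E=Z$ and $H=\lambda|\tilde Z^T|^{1/2}$, where $\lambda>0$. Then $\|W_1\|_{\rm tr}=\lambda\sum_j\sqrt{\sigma_j}$. With $\Theta=(I+S)^{-1}$, formula (12) becomes

$$W_2^T=Q^T\sum_j\sqrt{\sigma_j}\,\big(\lambda^{-1}\Theta a_jb_j^T-\lambda(I-\Theta)a_j(Ra_j)^T\big).$$

Since $\Theta^2+(I-\Theta)^2\preceq I$, the triangle and Cauchy–Schwarz inequalities give

$$\|W_2\|_{\rm tr}\le(\lambda^{-2}+\lambda^2)^{1/2}\sum_j\sqrt{\sigma_j}.$$

At $\lambda=3^{-1/4}$, the resulting constant is $3^{3/4}/2<1.14$. ∎

## 11 Proof of Theorem 3

### Proof of Lemma 2

The claimed bounds do not involve $P$. By replacing $P$ with $P+\varepsilon I$ and passing to a convergent subsequence, we may assume $P\succ0$. We also assume $Z\ne0$.

We interpolate Algorithm 1 by a continuous path. Put $M(0)=P$, and on $[\tau_\nu,\tau_{\nu+1}]$ set

$$M(t)=M(\tau_\nu)+JQ^T(P_t-P_{\tau_\nu}),$$

where $Q$, $J$ and $S$ are the matrices of stage $\nu$. Note that $J$ spans $\mathcal H_{\tau_\nu}$. Write $\mathcal Q_\nu=\operatorname{col}Q$.

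*Step 1: an invariant.* For any $G\succeq0$ and any frame $O$, we have $O^TG^2O\succeq(O^TGO)^2$. Taking square roots gives

$$|GO|\succeq O^TGO. \tag{13}$$

We claim that, at the start of each stage, $M(\tau_\nu)$ is invertible and

$$S\succeq Q^TP_{\tau_\nu}Q. \tag{14}$$

For $\nu=0$, this is (13) with $G=P$. Suppose it holds at stage $\nu$. Throughout that stage, $M(t)Q=JS_t$, where

$$S_t:=S+Q^T(P_t-P_{\tau_\nu})Q\succeq Q^TP_tQ\succeq tI. \tag{15}$$

Also $S_t\succeq S\succ0$.

If $M(t)x=0$, then $M(\tau_\nu)x\in\mathcal H_{\tau_\nu}$. So $x\in\mathcal Q_\nu$, and $S_t\succ0$ forces $x=0$. Thus $M(t)$ is invertible, and

$$M(t)^{-1}J=QS_t^{-1}. \tag{16}$$

If there is a next stage, then $\mathcal H_{\tau_{\nu+1}}\subseteq\mathcal H_{\tau_\nu}$, so (16) gives $\mathcal Q_{\nu+1}\subseteq\mathcal Q_\nu$. The next frame therefore has the form $Q'=QO$ for a frame $O$. By (13) and (15),

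$$|M(\tau_{\nu+1})Q'|=|S_{\tau_{\nu+1}}O|\succeq O^TS_{\tau_{\nu+1}}O\succeq Q'^TP_{\tau_{\nu+1}}Q'.$$

This proves (14) by induction, and the algorithm is well defined.

*Step 2: the bound on $W$.* Let $\Pi_t$ be the spectral projection of $P$ for the eigenvalues below $t$. Except at finitely many times,

$$\dot M(t)=JQ^T\Pi_t.$$

This is a contraction, so $\|M(t_j)-P\|_2\le t_j$. After time $t_j$, its range lies in $\mathcal H_{t_j}$, which has dimension at most $j-1$. Hence $M(\tau_p)-M(t_j)$ has rank less than $j$, and $\sigma_j(W)\le t_j$. This includes the indices with $t_j=0$.

*Step 3: a differential inequality for the remainder.* Put $X_1=P^{\ell-1}R^T$ and

$$Z(t)=\sum_j\min(t,t_j)^\ell a_jb_j^T,\qquad E(t)=M(t)^{-1}\big(PX_1+Z(t)\big)-X_1.$$

The path $E(t)$ is Lipschitz and piecewise smooth, with $E(0)=0$ and $E(\tau_p)=E$. The derivative $\dot Z(t)$ has range in $\mathcal H_t$ and norm at most $\ell t^{\ell-1}$.

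Differentiating $M(X_1+E)=PX_1+Z$ and using (16), we obtain

$$\dot E=QS_t^{-1}J^T\dot Z-B_t\Pi_tX_1-B_t\Pi_tE,\qquad B_t=QS_t^{-1}Q^T. \tag{17}$$

By (15), $0\preceq tB_t\preceq I$. The first term of (17) has norm at most $\ell t^{\ell-2}$. The second has norm at most $t^{\ell-2}$, because $\|\Pi_tX_1\|_2\le t^{\ell-1}$.

For the third term we use a classical bound on Jordan products [20]. If $0\preceq A,B\preceq I$, then

$$AB+BA=(A+B)^2-A^2-B^2\succeq(A+B)^2-(A+B)\succeq-\tfrac14I.$$

With $A=tB_t$ and $B=\Pi_t$, this gives $-x^TB_t\Pi_tx\le\|x\|_2^2/(8t)$ for every $x$.

Fix a unit vector $v$ and let $\phi(t)=\|E(t)v\|_2$. The three bounds show that, almost everywhere,

$$\phi'(t)\le(\ell+1)t^{\ell-2}+\frac{\phi(t)}{8t}.$$

At a zero of $\phi$ where the derivative exists, it equals zero, so the inequality holds there too. Since $\phi(t)=O(t)$, we may multiply by $t^{-1/8}$ and integrate from $0$. Taking the supremum over $v$ gives

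$$\|E(t)\|_2\le\gamma_\ell\,t^{\ell-1},\qquad\gamma_\ell=\frac{\ell+1}{\ell-9/8}. \tag{18}$$

*Step 4: the bound on $E$.* During stage $\nu$, every term of (17) has range in $\mathcal Q_\nu$. These subspaces decrease, and from time $t_j$ onward their dimension is at most $j-1$. Hence $E-E(t_j)$ has rank less than $j$. By (18),

$$\sigma_j(E)\le\gamma_\ell\,t_j^{\ell-1}.$$

Finally, $\psi(x)=\ln(1+x)-\ln(1-9x/8)$ is convex on $[0,1/2]$ and vanishes at $0$. Therefore

$$\ln\gamma_\ell=\psi(1/\ell)\le\frac2\ell\,\psi(1/2)=\frac1\ell\ln\frac{576}{49}<\frac{\ln12}{\ell}.$$

This proves the lemma. ∎

### Proof of Theorem 3

Take $L'$ and $N$ from Lemma 3, and set $Z_k=N^TZ$. For $i=k,k-1,\dots,2$, apply Lemma 2 with $\ell=i$ to $Z_i$. This gives matrices $\tilde\Delta_i$ and $Z_{i-1}$ with

$$P^iR^T+Z_i=(P+\tilde\Delta_i)(P^{i-1}R^T+Z_{i-1}).$$

We claim that

$$\sigma_j(Z_i)\le12\,\sigma_j(Z)^{i/k}\qquad\text{for all }i,j. \tag{19}$$

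For $i=k$, this follows from $\|N\|_2\le\sqrt2$. If it holds for $i$, then Lemma 2 gives

$$\sigma_j(Z_{i-1})\le12^{1/i}\big(12\,\sigma_j(Z)^{i/k}\big)^{1-1/i}=12\,\sigma_j(Z)^{(i-1)/k}.$$

This proves (19). Lemma 2 then also gives

$$\sigma_j(\tilde\Delta_i)\le\sigma_j(Z_i)^{1/i}\le12^{1/i}\sigma_j(Z)^{1/k}. \tag{20}$$

Combining the factorizations, we have

$$Y=L'(P+\tilde\Delta_k)(P+\tilde\Delta_{k-1})\cdots(P+\tilde\Delta_2)(PR^T+Z_1).$$

Set

$$\Delta_0=(L'-L)P,\qquad\Delta_k=L'\tilde\Delta_k+\Delta_0,\qquad\Delta_1=Z_1,$$

and $\Delta_i=\tilde\Delta_i$ for $1<i<k$. These form an update of (3). The required bounds are (19) with $i=1$, (20), and the bound of Lemma 3. If $\operatorname{rank}[X\ \ Y]\le d$, then $L'=L$ and $\Delta_0=0$. ∎
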